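# Sharp Thresholds for Spectral Clustering with Unbalanced Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study k-means on the $K$ leading adjacency eigenvectors of a stochastic block model with arbitrary full-rank connectivity and arbitrarily unequal blocks. Let $\gamma$ be the smallest nonzero singular value of the edge probability matrix, and $\alpha$ its largest entry. The standard guarantee that every block is recovered requires $\gamma^2\gg Kn\alpha$. We remove the factor $K$ and find the best constant, when k-means is solved exactly or through its semidefinite relaxation. If $n\alpha$ and the smallest block size grow faster than $\log n$, it suffices that $\liminf\gamma^2/(n\alpha)>4$ and $\gamma^2/(\alpha n_*)\to\infty$, where $n_*$ is the second largest block size. The constant 4 cannot be lowered. The result follows from a finite-sample exponential error bound, which also gives conditions for exact recovery. For a planted partition with one small and one giant block, we locate the phase transition of exact k-means in closed form. Asymptotically it is a jump, and it can occur strictly after the informative eigenvalue has left the noise spectrum.

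## 1 Introduction

Communities in a network seldom have similar sizes. When sizes differ greatly, a low overall error rate says little, because a method can miss every small community and still label almost all nodes correctly. The manuscript [1] addresses this with the notion of *blockwise consistency*: the error rate must vanish inside each community.

The procedure studied in [1] applies k-means to the rows of the $K$ leading eigenvectors of the adjacency matrix. The main bound of [1], as sharpened by Lei and Rinaldo [2], says that the blockwise error rates sum to $O(Kn\alpha/\gamma^2)$. Here $\gamma$ is the weakest signal eigenvalue, and the norm of the noise is $O(\sqrt{n\alpha})$. The bound therefore asks the signal to beat the noise by a factor much larger than $\sqrt K$. The simulations in [1] show something the bound cannot explain: the algorithm passes abruptly from failure to success, in particular when the smallest community grows. Those transitions were left as an open question.

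We ask how much signal the algorithm really needs in order to find every community. For the spectral gap, it is enough that the signal beat the noise by any fixed factor larger than one.

**Contribution of this paper**

1. We prove an exponential bound on the sum of the blockwise errors (Theorem 2). It assumes that $\gamma$ exceeds the expected noise norm by a fixed factor, that $\gamma^2$ is at least of the order of the maximum expected degree, and that all blocks have at least $C\log n$ nodes. There is no further condition on $K$, the size ratios, the condition number or assortativity. It covers exact k-means and a polynomial-time relaxation. The factor $K$ of [1, 2] survives only in a term proportional to the k-means approximation error.
2. When $n\alpha$ and the smallest block size are $\omega(\log n)$, we deduce the consistency condition in the abstract and show that its constant is optimal over block models. We also obtain exact recovery (Corollary 3 and Proposition 4).
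3. For one small and one giant block with degrees $\omega(\log n)$, we determine the transition observed in the second experiment of [1] (Theorem 8). With homogeneous noise, the informative eigenvalue appears at signal-to-noise ratio 1, but exact k-means succeeds only above $1+2/\pi$. In between, it misclusters half of the nodes.

**Related work** Sharp error exponents for spectral methods are known for a bounded number of blocks of comparable sizes [3, 4, 5]. For growing $K$, exact recovery by spectral clustering is proved in [6, 7] at a polynomial cost in $K$. In a balanced planted partition with $p\asymp q\asymp p-q$, the adjacency result of [7] needs $np\gtrsim K^4+K^3\log n$, whereas ours needs $np\gtrsim K^2+K\log n$. Mao and Zhang [8] analyze a plain SVD algorithm in the symmetric model with a polylogarithmic loss, and ask about general block models. We treat general full-rank models, with k-means as the clustering step.

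Other algorithms avoid the factor $K$, with unspecified constants. These include semidefinite programs applied directly to the graph [9, 10]. In particular, [10] allows general connectivity and unequal sizes. Non-backtracking statistics reach the Kesten–Stigum bound for weak recovery with many symmetric blocks [11]. Deterministic $K$-free guarantees exist for a specially designed rounding scheme [12], and for the overall error of k-means with nearly balanced clusters [13]. Both need a large constant gap.

Work on outlier eigenvalues [14, 15, 16] identifies when an eigenvector becomes informative. Theorem 8 shows that the k-means step has a threshold of its own.

## 2 Stochastic block model and spectral clustering

The nodes $[n]$ are partitioned into blocks $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$, with $K\ge2$. Write $g(i)$ for the block of node $i$. Given a symmetric $B\in[0,1]^{K\times K}$, put $P_{ij}=B_{g(i)g(j)}$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The noise is $W=A-P$.

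**Additional notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $\|\xi\|_{L^r}=(\mathbb E|\xi|^r)^{1/r}$. The *projector of a partition* is the orthogonal projector onto the vectors that are constant on its parts. The true partition has projector $\Pi$, and $\Pi^\perp=I-\Pi$. The columns of $\hat U$ are orthonormal eigenvectors for the $K$ eigenvalues of $A$ of largest modulus, and $H=\hat U\hat U^\top$.

**Two spectral clustering algorithms** On the rows of $\hat U$, a partition with projector $Z$ has k-means cost
$$\|(I-Z)\hat U\|_F^2=K-\langle H,Z\rangle .\tag{1}$$
If the partition has at most $K$ parts, then $Z$ belongs to the convex set [17]
$$\mathcal Z=\{Z\succeq0:\ Z_{ij}\ge0,\ Z\mathbf 1=\mathbf 1,\ \operatorname{tr}Z\le K\}.$$

> **Algorithm 1** (as in [1]). Return any partition into at most $K$ parts whose cost (1) is within a factor $1+\epsilon$ of the minimum.
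>
> **Algorithm 2.** Find $\hat Z$ maximizing $\langle H,Z\rangle$ over $\mathcal Z$. Return any 10-approximate k-means partition of the rows of $\hat Z$.

The last step of Algorithm 2 takes polynomial time for every $K$ [18]. Solving the semidefinite program to additive accuracy $n^{-3}$ adds only $O(n^{-3})$ to our error bound.

## 3 Analysis

Let $\gamma$ be the $K$th largest singular value of $P$, and set
$$\alpha=\max_{k,\ell}B_{k\ell},\qquad d=\max_i\sum_jP_{ij}\le n\alpha,\qquad \sigma=\mathbb E\|W\|.$$
In the notation of [1], $\gamma\ge\alpha_n\lambda_nn_{\min}$. By [19], for every $\delta>0$,
$$\sigma\le(2+\delta)\sqrt d+C_\delta\sqrt{\log n}.\tag{2}$$
Let $n_{\min}$ be the smallest block size and $n_*$ the second largest, counted with multiplicity. Our error exponent is
$$s=\min\Big\{\frac{\gamma^2}{\alpha n_*},\ \gamma\sqrt{\frac{n_{\min}}{n_*}}\Big\}.$$

### 3.1 Consistency of clustering

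**Definition 1.** The loss of a partition $(\hat G_1,\dots,\hat G_K)$, possibly with empty parts, is
$$L=\min_{\pi}\sum_{k=1}^K\frac{|G_k\triangle\hat G_{\pi(k)}|}{|G_k\cup\hat G_{\pi(k)}|},$$
where $\pi$ ranges over the permutations of $[K]$.

Each summand dominates the misclustered fraction of $G_k$. Thus $L\to0$ implies both overall and blockwise consistency, and $L<1/n$ means exact recovery. Proofs are deferred to the Supplementary Material.

**Theorem 2** (Error bound). *For every $\eta\in(0,1]$ there are $C,c>0$, depending only on $\eta$, with the following property. Suppose that*
$$\gamma\ge(1+\eta)\sigma,\qquad\gamma\ge\eta\sqrt d,\qquad n_{\min}\ge C\log n.\tag{3}$$
*Then there is an event $\Omega$ of probability at least $1-Ce^{-c\gamma^2}$ such that the output of Algorithm 1 satisfies*
$$\mathbb E[L\,1_\Omega]\le C\Big(\frac{n\alpha}{\gamma^2}\Big)^2e^{-cs}+C\epsilon K\,\frac{\sigma^2+1}{\gamma^2}.\tag{4}$$
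*The output of Algorithm 2 satisfies (4) without the last term.*

Some dependence on $\epsilon$ is unavoidable. Merging two clusters raises (1) by at most 1. So if $\epsilon$ times the optimal cost is at least 1, Algorithm 1 is allowed to lose a whole community.

**Corollary 3.** *Use Algorithm 1 with $\epsilon=0$, or Algorithm 2.*

*(a) Suppose that $\min(n\alpha,n_{\min})/\log n\to\infty$ and*
$$\liminf\frac{\gamma^2}{n\alpha}>4,\qquad\frac{\gamma^2}{\alpha n_*}\to\infty.\tag{5}$$
*Then $L\to0$ in probability.*

*(b) For $\eta\in(0,1]$ there is $C=C(\eta)$ such that, if $\gamma\ge(2+\eta)\sqrt d$ and $\min(s,n_{\min})\ge C\log n$, recovery is exact with probability at least $1-1/n$.*

If $n_*=o(n)$, the second condition in (5) follows from the first. In general it cannot be dropped: in a sparse planted partition with two equal blocks, it is necessary for any estimator to be consistent [20]. The first condition is sharp for spectral clustering.

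**Proposition 4** (Optimality of the constant). *Fix $\theta\in(0,2)$, and let $\alpha\to0$ with $n\alpha/\log n\to\infty$. Take $B=\alpha I_3$ and $n_1=n_2=\lfloor\theta\sqrt{n/\alpha}\rfloor$, with $G_1\cup G_2$ split into its two blocks uniformly at random. Then*
$$\gamma^2/(n\alpha)\to\theta^2,\qquad\gamma/\sigma\to\theta/2,\qquad s\to\infty,\qquad n_{\min}/\log n\to\infty,$$
*but no procedure that sees only $\hat U$ is blockwise consistent.*

Hence neither the constant 4 in (5) nor the constant 1 in $\gamma\ge(1+\eta)\sigma$ can be lowered.

The proof of Theorem 2 has three steps. Under (3), $H$ need not be close to $\Pi$. The first step shows only that the largest principal angle $\vartheta$ between their ranges stays below $\pi/4$. It adapts the idea of the Davis–Kahan $\tan2\Theta$ theorem [21] to $A^2$.

**Lemma 5** (Angle of the principal subspace). *If $\|W\|+\|\Pi W\Pi\|<\gamma$, then*
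$$\tan\vartheta\le\frac{\|W\|}{\gamma-\|\Pi W\Pi\|}.$$

Averaging over blocks makes $\Pi W\Pi$ much smaller than $W$. Accordingly we put $\kappa=\eta/10$ and
$$\Omega=\{\|W\|\le(1-4\kappa)\gamma,\ \|\Pi W\Pi\|\le\kappa\gamma\}.$$

The second step controls the noise in the embedding one direction at a time. A bound on entire rows would cost a factor $\sqrt K$.

**Lemma 6** (Entrywise noise). *Assume (3) and $\gamma\ge\gamma_0(\eta)$. There are $C,c_0>0$, depending only on $\eta$, such that for every deterministic unit vector $u=\Pi u$, every $i$, and every $4\le r\le c_0\gamma$,*
$$\|(\Pi^\perp Hu)_i\,1_\Omega\|_{L^r}\le C\nu_r,\qquad\nu_r:=\frac{\sqrt{r\alpha}+r/\sqrt{n_{\min}}}{\gamma}.$$

The proof compares two nodes of the same block. Given the sum of their adjacency rows, the difference of the rows consists of independent random signs. We combine this symmetrization with leave-out and truncation arguments related to those of [3, 4].

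The third step explains why $\pi/4$ is also enough for k-means. Roughly, merging two blocks raises the cost by at least $\cos^2\vartheta$, and spending the freed center on noise saves at most $\sin^2\vartheta$. For $k\ne\ell$ and $i\in G_k$, define
$$v_{k\ell}=\frac{\mathbf 1_{G_\ell}}{n_\ell}-\frac{\mathbf 1_{G_k}}{n_k},\qquad\delta_{k\ell}=\|v_{k\ell}\|^2=\frac1{n_k}+\frac1{n_\ell},\qquad\xi_{i\ell}=(\Pi^\perp Hv_{k\ell})_i .$$

**Lemma 7** (Error of k-means). *Let $D(Z)=K-\langle\Pi,Z\rangle$. If $\cos2\vartheta\ge2\kappa$, then for every $Z\in\mathcal Z$,*
$$\kappa D(Z)\le\langle H,\Pi-Z\rangle+\Xi,\qquad\Xi:=\sum_i\sum_{\ell\ne g(i)}\big(2\xi_{i\ell}-\tfrac\kappa2\delta_{g(i)\ell}\big)_+ .$$
*For any value of $\vartheta$, we have $\|Z-\Pi\|_F^2\le2D(Z)$ on $\mathcal Z$. A partition into at most $K$ parts with projector $Z$ satisfies $D(Z)/2\le L\le4D(Z)$.*

Splitting the error into a part controlled in operator norm and a part controlled entrywise follows the analyses of semidefinite programs in [22, 10].

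### 3.2 Application to planted partition models

Let $B_{kk}=p$ and $B_{k\ell}=q<p$ for $k\neq\ell$. Then $\gamma\ge n_{\min}(p-q)$ and $s\ge n_{\min}^2(p-q)^2/(pn_*)$.

#### 3.2.1 The case of arbitrary $K$

If $np/\log n\to\infty$, Corollary 3(a) gives blockwise consistency when
$$\frac{p-q}{\sqrt p}\ge(2+\eta)\frac{\sqrt n}{n_{\min}}\qquad\text{and}\qquad\frac{p-q}{\sqrt p}=\omega\Big(\frac{\sqrt{n_*}}{n_{\min}}\Big).$$
The corresponding requirement in [2] is $(p-q)/\sqrt p=\omega(\sqrt{Kn}/n_{\min})$. Corollary 3(b) gives exact recovery when
$$n_{\min}(p-q)\ge\max\big\{(2+\eta)\sqrt d,\ C\sqrt{pn_*\log n}\big\}.$$
For equal blocks and $p$ bounded away from 1, this matches in order the guarantee of [9] for convexified maximum likelihood.

#### 3.2.2 The case of one small and one giant block

The constant in (5) is a worst case over models. In the setting of the second experiment of [1], we can compute the threshold of each individual model.

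**Theorem 8** (The transition in $n_{\min}$). *Let $K=2$, $n_1=m=o(n)$, $np/\log n\to\infty$ and $\limsup p<1$. Put $\tau=\sqrt{np(1-p)}$, and suppose that*
$$\frac{q(1-q)}{p(1-p)}\to\beta\in(0,\infty),\qquad\frac{m(p^2-q^2)}{p\,\tau}\to\theta\in(0,\infty).$$
*Define*
$$\theta_*(\beta)=\frac{2-(1-2/\pi)\beta}{\sqrt{1+2\beta/\pi}},$$
*which always exceeds $2-\beta$. Algorithm 1 with $\epsilon=0$ behaves as follows.*

*(a) If $\theta>\theta_*$, then $L\to0$ in probability.*

*(b) If $2-\beta<\theta<\theta_*$, the overall misclustered fraction tends to $1/2$ in probability.*

*(c) If $\theta\le2-\beta$ and in addition $\liminf p>0$, then $L$ exceeds a positive constant with probability tending to one.*

For $\beta=1$ the threshold is $\theta_*^2=1+2/\pi$. As $\beta\to0$, $\theta_*^2$ rises to the worst-case value 4. In case (b), the proof shows that the second eigenvector has a nonvanishing correlation with the small block. Nevertheless, k-means finds it cheaper to cut the giant block in half.

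## 4 Numerical Examples

We evaluate Theorem 8 at the parameters of the second experiment of [1], namely $n=500$ and $q=1/2$. The entries below are rounded values of asymptotic formulas. We have not run new simulations.

| $p$ | $\beta$ | $\theta_*$ | $m$ at $\theta=2-\beta$ | $m$ at $\theta=\theta_*$ |
|---|---|---|---|---|
| 0.6 | 1.04 | 1.26 | 57 | 75 |
| 0.7 | 1.19 | 1.18 | 24 | 35 |
| 0.8 | 1.56 | 1.01 | 8 | 19 |

The last column is the predicted transition. Between the last two columns, the theorem predicts that the eigenvectors are informative and the clustering still fails.

## 5 Discussion

Under the conditions of Corollary 3, spectral clustering pays no extra factor for the number of blocks or for their imbalance. The eigenvectors need not be consistent. A principal angle bounded below $\pi/4$ suffices.

Several questions remain. We have not optimized the exponent in (4), and its prefactor is probably wasteful when $d\ll n\alpha$. Heuristics such as k-means++ are covered only through their approximation ratio. We proved Theorem 8(c) only for dense graphs. Our argument for it uses a delocalization property of edge eigenvectors that we have not established in the sparse case.

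## References

[1] Anonymous. On spectral clustering for sparse stochastic block models. Manuscript.

[2] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

[3] E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[4] A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

[5] Z. Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

[6] L. Su, W. Wang, and Y. Zhang. Strong consistency of spectral clustering for stochastic block models. arXiv:1710.06191.

[7] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

[8] X. Mao and J. Zhang. On the power of SVD in the stochastic block model. *NeurIPS*, 2023.

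[9] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

[10] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

[11] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

[12] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. *SODA*, 2016.

[13] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. *ICML*, 2022.

[14] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[15] S. M. Lee and J. O. Lee. Phase transition in the generalized stochastic block model. arXiv:2206.09566.

[16] J. Li and L. Peel. Detectability of minority communities in networks. arXiv:2604.18565.

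[17] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.

[18] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *FOCS*, 2017.

[19] R. Latała, R. van Handel, and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.

[20] E. Mossel, J. Neeman, and A. Sly. Consistency thresholds for the planted bisection model. *Electron. J. Probab.*, 2016.

[21] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

[22] Y. Fei and Y. Chen. Exponential error rates of SDP for block models: beyond Grothendieck's inequality. *IEEE Trans. Inform. Theory*, 2019.

# Supplementary Material

## Constants and standard inequalities

In the proofs for Section 3.1, $C$ and $c$ depend only on $\eta$. We may assume that $\gamma\ge\gamma_0(\eta)$ is large, since otherwise Theorem 2 holds with the empty event in place of $\Omega$.

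For $i\in G_k$ we have $\gamma^2\le\|P\mathbf 1_{G_k}\|^2/n_k=n_k\sum_jP_{ij}^2\le n_k\alpha d$. Also $\gamma\le\|P\|\le d$. So (3) implies
$$\alpha n_{\min}\ge\gamma^2/d\ge\eta^2,\qquad\gamma\le d\le\gamma^2/\eta^2.\tag{6}$$

We use the following published results.

**(I1)** [19, Section 4]. Let $X$ be a symmetric $n\times n$ matrix with independent centered entries bounded by 1. If the variances in each row sum to at most $v$, then $\mathbb E\|X\|\le(2+\delta)\sqrt v+C_\delta\sqrt{\log n}$ for all $\delta>0$. This gives (2), because the deterministic diagonal of $W$ has norm at most 1.

**(I2)** Talagrand's inequality [23]. A convex $\ell$-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $\mathbb P(|F-\mathbb EF|\ge x)\le Ce^{-cx^2/\ell^2}$.

**(I3)** Matrix Bernstein [24]. For independent centered symmetric $n\times n$ matrices with $\|X_a\|\le b$ and $\|\sum\mathbb EX_a^2\|\le v$, we have $\mathbb E\|\sum X_a\|\le C(\sqrt{v\log n}+b\log n)$.

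**(I4)** The Khintchine and Rosenthal inequalities [23, Chapter 15]. Let $r\ge2$. Independent symmetric signs satisfy $\|\sum\varepsilon_ax_a\|_{L^r}\le C\sqrt r\|x\|$. Independent variables $X_a$ satisfy
$$\Big\|\big(\textstyle\sum|X_a|^2\big)^{1/2}\Big\|_{L^r}\le CM,\qquad M:=\big(\textstyle\sum\mathbb E|X_a|^2\big)^{1/2}+\sqrt r\,\big\|\max_a|X_a|\big\|_{L^r}.$$
If they are centered, then also $\|\sum X_a\|_{L^r}\le C\sqrt r\,M$.

**(I5)** Hanson–Wright [25]. If $x$ has independent centered coordinates of sub-Gaussian norm at most $b$, then
$$\mathbb P(|x^\top Mx-\mathbb Ex^\top Mx|>y)\le2\exp\Big(-c\min\Big\{\frac{y^2}{b^4\|M\|_F^2},\frac{y}{b^2\|M\|}\Big\}\Big).$$

We also use the semicircle law for centered Erdős–Rényi matrices with $np(1-p)\to\infty$.

## Technical proofs

### Proof of Theorem 2

*The event $\Omega$.* By (3), $\sigma\le(1-5\kappa)\gamma$. Put $a_i=\Pi e_i$, so that $\|a_i\|^2\le1/n_{\min}$ and $\sum_i a_ia_i^\top=\Pi$. Up to a term of norm at most 1,
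$$\Pi W\Pi=\sum_{i<j}W_{ij}(a_ia_j^\top+a_ja_i^\top).$$
The summands have norm at most $2/n_{\min}$. Since
$$(a_ia_j^\top+a_ja_i^\top)^2\preceq2(a_ia_i^\top+a_ja_j^\top)/n_{\min},$$
(I3) applies with $v=2d/n_{\min}$. It gives $\mathbb E\|\Pi W\Pi\|\le\kappa\gamma/2$ when $\gamma_0$ and the constant in (3) are large.

Now (I2) yields $\mathbb P(\Omega^c)\le Ce^{-c\gamma^2}$ and $\mathbb E\|W\|^2\le\sigma^2+C$. On $\Omega$, Lemma 5 gives $\tan\vartheta\le1-2\kappa$. Hence $\cos2\vartheta\ge1-\tan\vartheta\ge2\kappa$, and Lemma 7 applies.

*The term $\Xi$.* Let $4\le r\le c_0\gamma$ and $i\in G_k$. For $y>0$ we have $(x-y)_+\le|x|^ry^{1-r}$. Lemma 6 with $u=v_{k\ell}/\sqrt{\delta_{k\ell}}$ therefore gives
$$\mathbb E\big[(2\xi_{i\ell}-\tfrac\kappa2\delta_{k\ell})_+1_\Omega\big]\le(C_1\nu_r)^r\delta_{k\ell}^{1-r/2}\le(C_1\nu_r)^r\,n_\ell\,n_*^{r/2-2}.$$
The last step uses $\delta_{k\ell}^{-1}\le\min(n_k,n_\ell)\le n_*$. Summing over $i$ and $\ell$,
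$$\mathbb E[\Xi1_\Omega]\le n^2(C_1\nu_r)^4\,(C_1\nu_r\sqrt{n_*})^{r-4}.$$

By (6), $\nu_r\le Cr\sqrt\alpha/\gamma$. By the definition of $s$, $\nu_r\sqrt{n_*}\le\sqrt{r/s}+r/s$. Choose $c_1\le c_0$ with $C_1(\sqrt{c_1}+c_1)\le1/e$, and take $r=\max(4,c_1s)$. This choice is allowed because $s\le\gamma$. Then
$$\mathbb E[\Xi1_\Omega]\le C(n\alpha/\gamma^2)^2r^4e^{-(r-4)}\le C(n\alpha/\gamma^2)^2e^{-cs}.\tag{7}$$

*Algorithm 1.* Compare its output $Z$ with $\Pi$ in (1). On $\Omega$,
$$\langle H,\Pi-Z\rangle\le\epsilon(K-\langle H,\Pi\rangle)\le\epsilon K\sin^2\vartheta\le C\epsilon K\|W\|^2/\gamma^2.$$
Lemma 7 and (7) now give (4).

*Algorithm 2.* Here $\langle H,\Pi-\hat Z\rangle\le0$, so $\|\hat Z-\Pi\|_F^2\le2\Xi/\kappa$ on $\Omega$. The projector $Z$ of the returned partition satisfies
$$\|(I-Z)\hat Z\|_F^2\le10\|\Pi^\perp\hat Z\|_F^2\le10\|\hat Z-\Pi\|_F^2.$$
Therefore $D(Z)=\|(I-Z)\Pi\|_F^2\le(1+\sqrt{10})^2\|\hat Z-\Pi\|_F^2$. Thus $L\le C\Xi$ on $\Omega$. ∎

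### Proof of Lemma 5

Put $a=(\gamma-\|\Pi W\Pi\|)^2$ and $b=\|W\|^2<a$. Unit vectors $x=\Pi x$ and $y=\Pi^\perp y$ satisfy
$$\|Ax\|^2\ge\|\Pi Ax\|^2\ge a,\qquad\|Ay\|^2=\|Wy\|^2\le b.\tag{8}$$
By the min-max principle, $A^2$ has $K$ eigenvalues that are at least $a$, and the others are at most $b$. In particular $Hx\ne0$ for every such $x$, so $\vartheta<\pi/2$. We may assume $\vartheta>0$.

Take a unit vector $x=\Pi x$ with $\Pi Hx=(\cos^2\vartheta)x$. Define the unit vectors
$$v=\frac{Hx}{\cos\vartheta},\qquad v'=\frac{(I-H)x}{\sin\vartheta},\qquad y=v\sin\vartheta-v'\cos\vartheta.$$
Then $x=v\cos\vartheta+v'\sin\vartheta$. Moreover $\Pi v=x\cos\vartheta$ and $\Pi v'=x\sin\vartheta$, so $\Pi y=0$.

We have $Av\perp Av'$ and $\mu:=\|Av\|^2\ge\mu':=\|Av'\|^2$. By (8),
$$\cos2\vartheta\cdot\frac{\mu-\mu'}{\mu+\mu'}=\frac{\|Ax\|^2-\|Ay\|^2}{\|Ax\|^2+\|Ay\|^2}\ge\frac{a-b}{a+b}>0.$$
Hence $\cos2\vartheta\ge(a-b)/(a+b)$, which is equivalent to $\tan^2\vartheta\le b/a$. ∎

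### Proof of Lemma 6

Fix $z\in\mathbb C$ with $|z|=(1-3\kappa)\gamma$. Call a real symmetric matrix $V$ *admissible* if $\|V\|\le(1-4\kappa)\gamma$ and $\|\Pi V\Pi\|\le2\kappa\gamma$. As in (8), $P+V$ then has $K$ eigenvalues of modulus at least $(1-2\kappa)\gamma$, and the others have modulus at most $(1-4\kappa)\gamma$. So
$$\|(z-P-V)^{-1}\|\le1/(\kappa\gamma).\tag{9}$$

*Step 1: removing the noise at a few nodes.* Let $J=\lceil2\log_2n\rceil$. For $T\subset[n]$ with $|T|\le2J+2$, let $W^{(T)}$ be $W$ with the rows and columns in $T$ set to zero. Let $\Omega_T$ be the event that the edges meeting $T$ can be reassigned so that $\Omega$ holds. This event depends only on the edges that avoid $T$. It increases with $T$, and $\Omega_\emptyset=\Omega$.

Zeroing rows and columns does not increase the norm of a matrix $V$. It changes $\Pi V\Pi$ by at most $2\|V\|\sqrt{|T|/n_{\min}}$ in norm. Since $n_{\min}\ge C\log n$, it follows that $W^{(T)}$ is admissible on $\Omega_T$. We also have $|T|\le n_{\min}/2$.

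On $\Omega_T$ define
$$h^{(T)}=(z-P-W^{(T)})^{-1}u,\qquad h_0=\frac{4}{\kappa\gamma\sqrt{n_{\min}}},\qquad f^{(T)}_a=(|h^{(T)}_a|-h_0)_+ .$$
The vector $(z-W^{(T)})h^{(T)}=u+Ph^{(T)}$ is constant on blocks and has norm at most $2/\kappa$. Its entry at $a\in T$ is $zh^{(T)}_a$. Therefore
$$|h^{(T)}_a|\le h_0\qquad(a\in T).\tag{10}$$
By (9), the average of $h^{(T)}$ over $G_k\setminus T$ also has modulus at most $h_0$. Hence, for $i\in G_k\setminus T$,
$$f_i^{(T)}\le\frac1{|G_k\setminus T|}\sum_{j\in G_k\setminus T}|h_i^{(T)}-h_j^{(T)}|.\tag{11}$$

Let $\mu_t$ be the maximum of $\|(h_i^{(T)}-h_j^{(T)})1_{\Omega_T}\|_{L^r}$ over all $|T|\le t$ and all $i,j\notin T$ in a common block. By (10) and (11),
$$\|f_a^{(T)}1_{\Omega_T}\|_{L^r}\le\mu_{|T|}\qquad\text{for all }a.\tag{12}$$
We will show that
$$\mu_t\le\frac{C\nu_r}{\gamma}+\frac{Crd^{1/r}}{\gamma}\,\mu_{t+2}\qquad(t\le2J).\tag{13}$$

*Step 2: symmetrization.* Fix $|T|\le t$ and distinct $i,j\notin T$ in a common block. Write $V,h$ for $W^{(T)},h^{(T)}$. Write $V^\circ,h^\circ,f^\circ,\Omega^\circ$ for the objects attached to $T^\circ=T\cup\{i,j\}$.

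Let $e_\pm=(e_i\pm e_j)/\sqrt2$. Let $w_\pm$ have entries $(W_{ia}\pm W_{ja})/\sqrt2$ for $a\notin T^\circ$, and zero elsewhere. With $Q=I-e_-e_-^\top$, put $V'=QVQ$. Since $V_{ii}=V_{jj}$,
$$V=V'+e_-w_-^\top+w_-e_-^\top+(e_-^\top Ve_-)e_-e_-^\top,$$
$$V'=V^\circ+e_+w_+^\top+(V'e_+)e_+^\top.$$
Let $\Omega'=\Omega^\circ\cap\{V'\text{ is admissible}\}$. Because $Q\Pi=\Pi$, we have $\Omega_T\subset\Omega'$.

On $\Omega'$ put $h'=(z-P-V')^{-1}u$. Since $(P+V')e_-=0$ and $e_-^\top u=0$, we have $e_-^\top h'=0$. On $\Omega_T$, the resolvent identity then reads $h-h'=(z-P-V)^{-1}e_-\,(w_-^\top h')$. Consequently
$$|h_i-h_j|\le C|w_-^\top h'|/\gamma.$$

Condition on $V^\circ$, on $A_{ij}$, and on the sums $A_{ia}+A_{ja}$ for $a\notin T^\circ$. This determines $V'$, $h'$, $\Omega'$ and the set
$$N=\{a\notin T^\circ:A_{ia}+A_{ja}=1\}.$$
Since $P_{ia}=P_{ja}$, the vector $\sqrt2w_-$ vanishes off $N$ and consists of conditionally independent symmetric signs on $N$. By (I4),
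$$\|(h_i-h_j)1_{\Omega_T}\|_{L^r}\le\frac{C\sqrt r}{\gamma}\,\big\|\,\|h'_N\|\,1_{\Omega'}\big\|_{L^r},\tag{14}$$
where $h'_N$ is the restriction of $h'$ to $N$.

*Step 3: decoupling $N$ from $h'$.* On $\Omega'$, the resolvent identity, (9) and $\|V'e_+\|\le\gamma$ give
$$\|h'-h^\circ\|\le C|w_+^\top h^\circ|/\gamma+C|e_+^\top h^\circ|.$$
By (10), $|e_+^\top h^\circ|\le\sqrt2h_0$. Thus
$$\|h'_N\|\le\|h^\circ_N\|+C|w_+^\top h^\circ|/\gamma+Ch_0.\tag{15}$$

The variables $y_a=1\{a\in N\}+|w_{+,a}|$ are independent of $(V^\circ,\Omega^\circ)$. They satisfy $y_a\le3$ and $\mathbb Ey_a\le CP_{ia}$, so $\sum_a\mathbb Ey_a^r\le C3^rd$. Moreover,
$$\max_ay_a|h_a^\circ|\le3h_0+\Big(\sum_ay_a^r(f_a^\circ)^r\Big)^{1/r}.$$
By independence and (12),
$$\big\|\max_ay_a|h^\circ_a|\,1_{\Omega^\circ}\big\|_{L^r}\le C(h_0+d^{1/r}\mu_{t+2}).$$

Now apply (I4), conditionally on $V^\circ$, to the variables $1\{a\in N\}h_a^\circ$ and to the centered variables $w_{+,a}h_a^\circ$. In both cases the second moments sum to at most $2\alpha\|h^\circ\|^2\le C\alpha/\gamma^2$. Since $\sqrt r\le\gamma$, (15) gives
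$$\big\|\,\|h'_N\|1_{\Omega'}\big\|_{L^r}\le C\big(\sqrt\alpha/\gamma+\sqrt r\,h_0+\sqrt r\,d^{1/r}\mu_{t+2}\big).$$
Inserting this in (14) proves (13).

*Step 4: iteration.* If $r\ge\log d$, then $rd^{1/r}\le ec_0\gamma$. If $4\le r<\log d$, then $rd^{1/r}\le d^{1/4}\log d\le C\sqrt\gamma\log\gamma$ by (6). So for small $c_0$ and large $\gamma_0$, the coefficient of $\mu_{t+2}$ in (13) is at most $1/2$.

By (9), $\mu_{2J}\le C/\gamma$. Also $\nu_r\ge n^{-3/2}\ge2^{-J}$. Iterating (13) therefore gives $\mu_0\le C\nu_r/\gamma$, uniformly in $z$.

On $\Omega$,
$$Hu=u-\frac1{2\pi\mathrm i}\oint_{|z|=(1-3\kappa)\gamma}(z-A)^{-1}u\,dz.$$
For $i,j$ in a common block we have $u_i=u_j$. Minkowski's inequality gives $\|((Hu)_i-(Hu)_j)1_\Omega\|_{L^r}\le C\nu_r$. Averaging over $j\in G_{g(i)}$ proves the lemma. ∎

### Proof of Lemma 7

Every $Z\in\mathcal Z$ is doubly stochastic, so $0\preceq Z\preceq I$. Write $D=D(Z)$. Then
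$$\langle\Pi,I-Z\rangle=D,\qquad\langle\Pi^\perp,Z\rangle\le D,\qquad\|Z-\Pi\|_F^2\le\operatorname{tr}Z+K-2\langle\Pi,Z\rangle\le2D.$$
The projectors $H$ and $\Pi$ have equal rank. Hence $\Pi H\Pi\succeq\cos^2\vartheta\,\Pi$ and $\Pi^\perp H\Pi^\perp\preceq\sin^2\vartheta\,\Pi^\perp$. With $E=\Pi^\perp H\Pi$,
$$\langle H,\Pi-Z\rangle=\langle\Pi H\Pi,I-Z\rangle-\langle\Pi^\perp H\Pi^\perp,Z\rangle-2\langle E,Z\rangle\ge2\kappa D-2\langle E,Z\rangle.$$

Using $\operatorname{tr}E=0$, $Z\mathbf 1=\mathbf 1$ and the symmetry of $Z$, we find
$$\langle E,Z\rangle=\sum_{i,j}Z_{ij}(E_{ij}-E_{ii})=\sum_{g(i)\ne g(j)}Z_{ij}\,\xi_{ig(j)},$$
$$D=\sum_{g(i)\ne g(j)}\frac{Z_{ij}}{n_{g(i)}}=\frac12\sum_{g(i)\ne g(j)}Z_{ij}\,\delta_{g(i)g(j)}.$$
Since $0\le\sum_{j\in G_\ell}Z_{ij}\le1$, these identities give $2\langle E,Z\rangle-\kappa D\le\Xi$. This proves the first claim.

Now let $Z$ be the projector of a partition. For each block $G_k$ and nonempty cluster $\hat G_a$, put
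$$x_{ka}=\frac{|G_k\cap\hat G_a|}{n_k},\qquad y_{ka}=\frac{|G_k\cap\hat G_a|}{|\hat G_a|},\qquad t_{ka}=x_{ka}(1-y_{ka})+y_{ka}(1-x_{ka}).$$
Then $\sum x_{ka}y_{ka}=K-D$, $\sum x_{ka}=K$ and $\sum y_{ka}\le K$. So $\sum t_{ka}\le2D$.

Match $k$ with $a$ if both $x_{ka}$ and $y_{ka}$ exceed $1/2$. This is a partial matching, which we extend to a permutation. A matched pair contributes at most $(1-x_{ka})+(1-y_{ka})\le2t_{ka}$ to the loss. If $k$ is unmatched, then $t_{ka}\ge x_{ka}/2$ for every $a$, so $k$ contributes at most $1\le2\sum_at_{ka}$. Thus $L\le4D$.

Conversely, both $x_{ka}$ and $y_{ka}$ are at least $|G_k\cap\hat G_a|/|G_k\cup\hat G_a|$. Keeping only the pairs of the optimal permutation in $\sum x_{ka}y_{ka}$, and using $1-x^2\le2(1-x)$, gives $D\le2L$. ∎

### Proof of Corollary 3

(a) By (2) and $d\le n\alpha$, condition (3) eventually holds for some fixed $\eta$. Moreover $\gamma\to\infty$, and the prefactor in (4) is bounded. Put $s_0=\gamma^2/(\alpha n_*)$. By (6), $s=\min\{s_0,\sqrt{s_0\,\alpha n_{\min}}\}\to\infty$.

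(b) We have $\gamma\ge s\ge C\log n$. For large $C$, (2) then gives $\sigma\le(1-\eta/8)\gamma$, so Theorem 2 applies with $\eta/8$. By Markov's inequality,
$$\mathbb P(L\ge1/n)\le C'n^3e^{-cs}+C'e^{-c\gamma^2}\le1/n.\qquad∎$$

### Proof of Proposition 4

Here $n_1=o(n)$ and $s=\gamma=n_1\alpha\sim\theta\sqrt{n\alpha}$. By (2) and the semicircle law, $\sigma\sim2\sqrt{n\alpha}$.

The matrix $A$ is block diagonal. By (I1) and (I2), its two small blocks have norm $(\theta+o_P(1))\sqrt{n\alpha}$. By the semicircle law, its large block has at least three eigenvalues exceeding $(2-o_P(1))\sqrt{n\alpha}$.

So, with probability tending to one, $\hat U$ vanishes on $G_1\cup G_2$ and is determined by the large block. That block is independent of the split of $G_1\cup G_2$. Any proposed pair of small clusters therefore labels at most a fraction $1/2+o_P(1)$ of these nodes correctly. ∎

### Proof of Theorem 8

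In this proof, limits and $o(1)$ terms are in probability, and constants may depend on the fixed parameters. Let $X=W/\tau$, $S=P/\tau$ and $\psi_k=\mathbf 1_{G_k}/\sqrt{n_k}$.

Write a real $z>2$ as $z=t+1/t$ with $t>1$. The integral of $1/(z-x)$ against the semicircle law equals $1/t$. Put
$$F(t)=z-\beta/t=t+(1-\beta)/t.$$
This function is strictly increasing on $[1,\infty)$, with $F(1)=2-\beta$ and $F(\sqrt{1+2\beta/\pi})=\theta_*$. In particular $\theta_*>2-\beta$. Define $t_0\ge1$ by $F(t_0)=(2-\beta)_+$, and set $z_0=t_0+1/t_0$.

*Step 1: $\|X\|\le z_0+o(1)$.* If $\beta\le1$, this follows from (I1) and (I2).

If $\beta>1$, then eventually $p>1/2$, so $\tau^2\asymp n$. The diagonal blocks of $X$ satisfy $\|X_{11}\|\to0$ and $\|X_{22}\|\le2+o(1)$. Fix $z>z_0$. For a unit vector $y\in\mathbb R^m$, the coordinates of $X_{21}y$ are independent of each other and of $X_{22}$. They have variance $(\beta+o(1))/n$ and sub-Gaussian norm $O(n^{-1/2})$. By (I5), the semicircle law, and a union bound over a net of size $9^m=e^{o(n)}$,
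$$\|X_{12}(z\mp X_{22})^{-1}X_{21}-(\beta/t)I\|\to0.$$
The Schur complement of $z\mp X_{22}$ in $z\mp X$ is thus $F(t)I+o(1)$, which is positive definite. Hence $\|X\|<z$ with probability tending to one.

*Step 2: the vector $h=(z-X)^{-1}\psi_1$.* Fix $z>z_0$, and let $\mathcal E=\{\|X\|\le(z+z_0)/2\}$. By Step 1 and (I2), $\mathbb P(\mathcal E^c)=O(1/n)$.

A superscript $(i)$ now means that node $i$ is deleted from $X$ and $\psi_1$, with vectors extended by zero. Note that $\mathcal E\subset\mathcal E^{(i)}$. Let $x_i$ be the $i$th column of $X$ without its diagonal entry, and put $\zeta_i=x_i^\top h^{(i)}$. On $\mathcal E$, the Schur complement formula gives
$$h_i=R_i(\psi_{1,i}+\zeta_i),\qquad\|h-h^{(i)}\|\le C|h_i|,\tag{16}$$
where
$$R_i=\big(z-X_{ii}-x_i^\top(z-X^{(i)})^{-1}x_i\big)^{-1}$$
is a diagonal entry of the resolvent and is therefore bounded.

Condition on $X^{(i)}$ and work on $\mathcal E^{(i)}$. The quadratic form in $R_i$ has variance $O(1/(np))$. By the semicircle law and $m=o(n)$, its mean tends to $\beta/t$ for $i\in G_1$ and to $1/t$ for $i\in G_2$. So $R_i\to1/F(t)$ on $G_1$, and $R_i\to1/t$ on $G_2$. Under the same conditioning,
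$$\mathbb E\zeta_i^2\le\frac Cn,\qquad\mathbb E\zeta_i^4\le\frac C{n^2}+\frac{C\|h^{(i)}\|_4^4}{n^2p}.\tag{17}$$

Exchangeability, (16) and (17) give $\|h_{G_1}-\psi_1/F(t)\|\to0$. Thus $\psi_1^\top(z-X)^{-1}\psi_1\to1/F(t)$ for each $z>z_0$. The left side is convex in $z$, with derivative $-\|h\|^2$, so the derivatives converge too. Since $dF/dz=1+\beta/(t^2-1)$, we obtain
$$\|h_{G_2}\|^2\to\omega^2:=\frac{\beta}{(t^2-1)F(t)^2}.\tag{18}$$

Next let $M_4=\mathbb E[\|h\|_4^41_{\mathcal E}]$. On $\mathcal E$, (16) gives $\|h^{(i)}\|_4\le C\|h\|_4$. So (16) and (17) imply
$$M_4\le C/m+C(M_4+\mathbb P(\mathcal E^c))/(np).$$
Hence $M_4=O(1/m)$. This is $o(p)$, because $mp\ge(\theta+o(1))\tau\to\infty$.

Take distinct $i,j\in G_2$. By (16) and (17), also applied to the minors, the vectors $h$, $h^{(i)}$, $h^{(j)}$ and $h^{(ij)}$ differ by $o(1)$ in norm. Replacing $h^{(i)}$ by $h^{(ij)}$ changes $\sqrt n\zeta_i$ by a term of conditional variance $o(1)$, and similarly for $j$.

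After these replacements, the two sums are independent given $X^{(ij)}$. Their variances tend to $\beta/F(t)^2+\omega^2=t^2\omega^2$. They satisfy Lyapunov's condition, since $\|h^{(ij)}\|_4^4/p\to0$. It follows that
$$\sqrt n\,(h_i,h_j)\Rightarrow N(0,\omega^2I_2).$$
By exchangeability, the empirical law of $(\sqrt nh_i)_{i\in G_2}$ tends to $N(0,\omega^2)$. By (18), its second moment converges as well. In particular $\psi_2^\top h\to0$.

*Step 3: the eigenvectors.* In the basis $(\psi_1,\psi_2)$, $S$ is the matrix
$$\frac1\tau\begin{pmatrix}mp&q\sqrt{m(n-m)}\\q\sqrt{m(n-m)}&(n-m)p\end{pmatrix}.$$
One eigenvalue is asymptotic to $np/\tau\to\infty$, with unit eigenvector $\psi_2'=\psi_2+o(1)$. By the determinant, the other tends to $\theta$, with unit eigenvector $\psi_1'=\psi_1+o(1)$. So the leading eigenvector of $S+X$ is $u_1=\mathbf 1/\sqrt n+o(1)$. By Weyl's inequality, all eigenvalues of $S+X$ except the top two lie in $[-\|X\|,\|X\|]$.

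Suppose $\theta>2-\beta$, and choose $t>t_0$ with $F(t)=\theta$. The vector $\tilde h=h-(\psi_2'^\top h)\psi_2'$ equals $h+o(1)$ and satisfies $S\tilde h=\psi_1+o(1)$. Therefore $(S+X)\tilde h=z\tilde h+o(1)$.

Since $z>z_0$, the second eigenvalue tends to $z$ and is isolated. Up to sign, its eigenvector is
$$u_2=\rho\psi_1+y+o(1),\qquad\rho^2=\frac{t^2-1}{t^2-1+\beta}.\tag{19}$$
Here $y$ is supported on $G_2$, and the empirical law of $\sqrt n\,y$ tends to $N(0,1-\rho^2)$ together with its second moment.

*Step 4: k-means.* Every partition projector satisfies $Z\mathbf 1=\mathbf 1$. Hence, uniformly over partitions,
$$\langle H,Z\rangle=1+\|Zu_2\|^2+o(1).\tag{20}$$
Let $T$ be the smaller cluster. Passing to subsequences, we may assume that the limits above hold almost surely and that $|T|/n\to x\in[0,1/2]$.

If $x=0$, then $\|y_T\|\to0$ by uniform integrability. So, for nonempty $T$,
$$\|Zu_2\|^2=\rho^2\,\frac{|T\cap G_1|^2}{m|T|}+o(1).$$
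This is at most $\rho^2+o(1)$. The limit $\rho^2$ is attained exactly when $|T\triangle G_1|=o(m)$.

If $x>0$, write $x=\Phi(a)$, where $\Phi$ is the standard normal distribution function and $\phi=\Phi'$. The term $\rho\psi_1$ now contributes $o(1)$, and the best $T$ of a given size is a tail of $y$. Thus
$$\|Zu_2\|^2\le(1-\rho^2)\frac{\phi(a)^2}{\Phi(a)(1-\Phi(a))}+o(1),$$
and this bound is attained.

The fraction is at most $2/\pi$, with equality only at $a=0$. To verify this classical fact, consider the even function $\Phi(1-\Phi)-\frac\pi2\phi^2$, which vanishes at $0$ and at $\infty$. Its derivative is $\phi\chi$, where $\chi(a)=\pi a\phi(a)-2\Phi(a)+1$. We have $\chi(0)=0$, $\chi(\infty)=-1$ and $\chi'(a)=(\pi-2-\pi a^2)\phi(a)$. So on $(0,\infty)$ the function first increases and then decreases, and is therefore positive.

Finally, (19) shows that
$$\rho^2>\tfrac2\pi(1-\rho^2)\iff t^2>1+2\beta/\pi\iff\theta>\theta_*,$$
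and the same holds with the inequalities reversed. In case (a), every optimizer thus has $|T\triangle G_1|=o(m)$, so $L\to0$. In case (b), every optimizer has $|T|/n\to1/2$. Since $m=o(n)$, the misclustered fraction then tends to $1/2$.

*Step 5: case (c).* Now $\beta<2$, $z_0=2$ and $\tau^2\asymp n$. Let $\lambda$ be the eigenvalue of $S+X$ with the second largest modulus, and $u_2$ its eigenvector. It is bounded, and $|\lambda|\ge2-o(1)$ by the semicircle law.

We claim that $\psi_1^\top u_2\to0$. If $\lambda<0$, this follows from $u_2^\top Su_2=\lambda-u_2^\top Xu_2\le o(1)$.

If $\lambda>0$, fix $t>1$ and add $(F(t)-\theta)\psi_1'\psi_1'^\top$ to $S+X$. By the argument of Step 3, the second eigenvalue of the new matrix tends to $t+1/t$. The min-max principle on the span of $u_1$ and $u_2$ then gives
$$(\psi_1^\top u_2)^2\le\frac{t+1/t-2}{F(t)-F(1)}+o(1).$$
Letting $t\downarrow1$ proves the claim. Since $u_2\perp u_1$, we have $\Pi u_2\to0$. The bounded vector $Su_2=(\lambda-X)u_2$ is also a multiple of $\psi_2$ up to $o(1)$.

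For a fixed unit vector $v$, $\mathbb E\|Xv\|^2\le\max(1,\beta)+o(1)<2$. By (I2), $\mathbb P(\|Xv\|>1.45)\le Ce^{-cn}$. Take a union bound over $0.01$-nets of the unit vectors with at most $\delta n$ nonzero entries. For a small fixed $\delta$, with probability tending to one, every set $T$ of at most $\delta n$ rows satisfies $\|X_{T\cdot}\|\le3/2$.

Restricting $\lambda u_2=Su_2+Xu_2$ to such a set gives $\|(u_2)_T\|\le3/4+C\sqrt\delta+o(1)\le4/5$. Take $T$ to be the $\lfloor\delta n\rfloor$ largest coordinates in modulus. The remaining coordinates are at most $(\delta n)^{-1/2}$ in modulus, so $\|u_2\|_1\ge\frac9{25}\sqrt{\delta n}$.

The partition by the signs of $u_2$ therefore has $\|Zu_2\|^2\ge\|u_2\|_1^2/n\ge\delta/10$. By (20), the optimal partition satisfies the same bound up to $o(1)$. On the other hand, Lemma 7 gives
$$\|Zu_2\|\le\|Z-\Pi\|_F+\|\Pi u_2\|\le2\sqrt L+o(1).$$
Hence $L\ge\delta/40-o(1)$. ∎

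## Additional References for Supplementary Material

[23] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[24] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[25] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
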